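# Broadcast Channels with Degraded Message Sets and Side Information: The Worst-Case Loss of Superposition Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the $K$-receiver discrete memoryless broadcast channel (BC) with $m$ degraded message sets and an i.i.d. state, possibly trivial, known at all terminals. The direct extension of the Körner–Marton region, achieved by superposition coding, is known to be suboptimal. We show that the largest factor by which it can fall short of capacity is $(1+o(1))\,m(1-K^{-1/m})$ as $K\to\infty$, uniformly in $m$. In particular, this single-letter region gives the capacity region of every such channel within a factor $(1+o(1))\ln K$. Rate splitting and indirect decoding do not improve the leading term. If the receivers form $w$ less noisy chains, $K$ can be replaced by $w$. In contrast, when the state is given causally to the transmitter only and superposition coding is applied to Shannon strategies, the worst-case factor with $K$ messages is exactly $K$.

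*Keywords: degraded message sets, multilevel broadcast network, indirect decoding, side information, approximate capacity*

## I. Introduction

Körner and Marton [1] found the capacity region of the two-receiver BC with degraded message sets. Borade, Zheng and Trott [2] extended the region to multilevel broadcast networks and conjectured that the extension is optimal. Nair and El Gamal [3] disproved this with three receivers, using indirect decoding. Nair and Yazdanpanah [4] later showed that superposition coding can also fail when two of three receivers want both messages. Capacity is known in special cases, including three less noisy receivers [5], certain ordered channels with two nested messages [6], and certain combination networks [7]. The recent characterization of Salek and Smith [8] concerns two receivers and has unbounded auxiliary alphabets.

Coding with side information (SI) at the transmitter goes back to Shannon [9] and to Gel'fand and Pinsker [10]. Steinberg [11] treated the degraded BC, and Pereg and Steinberg [12] applied Shannon strategies to two receivers with degraded message sets. Hajizadeh and Hodtani [13] brought SI to the three-receiver multilevel and less noisy BCs, and found the capacity region of the latter when all terminals know the state.

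These results leave open how much the layered codes of [2], [3], [13] lose on a general network. With $m$ messages, time division shows that the loss is at most a factor $m$. We know of no better guarantee for arbitrary channels.

In this paper we find the worst-case factor asymptotically when all terminals know the state. It grows only as the logarithm of the number of receivers, or more generally of the number of less noisy chains that cover them. Both the upper and the lower bound appear to be new even without SI. We also show that the logarithmic law fails for Shannon strategies when the receivers are not given the state.

Several ingredients have precedents. Virtual outputs are used in converses in [5] and [14]. Our schedule of message bits is in the spirit of priority encoding [15]. The random maps in Section IV are a form of extractor [16], and forwarding past states is used against Shannon strategies in [17]. The main new step is Lemma 1. It builds a family of shifted auxiliary variables from one code, and bounds what one member of the family loses by what the others gain.

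Section II gives the definitions. Sections III and IV prove the upper and lower bounds. Section V treats SI at the transmitter only, and Section VI concludes.

## II. Definitions

Alphabets are finite, information is measured in bits, and $[u]^+=\max\{u,0\}$. The channel $p(y_1,\dots,y_K|x,s)$ is memoryless. The state is i.i.d. with law $p(s)$ and independent of the messages. Until Section V, the whole sequence $S^n$ is known to the transmitter and to every receiver.

***Definition 1:*** A code for *degraded message sets* carries independent uniform messages $M_1,\dots,M_K$, where $M_j$ has $\lceil nR_j\rceil$ bits. Receiver $k$ decodes $M_k,\dots,M_K$, so its *demand* is
$$T_k=R_k+\dots+R_K,\qquad T_{K+1}=0.$$
The capacity region $\mathcal C$ is the closure of the set of tuples $R$ achievable with vanishing average error probability. We say that $R$ *has $m$ messages* if at most $m$ of its coordinates are positive.

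We write $M_K,\dots,M_1$ in this order as one string. Each receiver then decodes a prefix.

***Definition 2:*** As in [13], $Y_a$ is *less noisy* than $Y_b$ if $I(U;Y_a|S=s)\ge I(U;Y_b|S=s)$ for all $s$ and all $p(u,x|s)$. A channel has *width at most $w$* if its receivers can be partitioned into at most $w$ chains in this order.

Every $K$-receiver channel has width at most $K$. The multilevel BC of [3], [13] has width at most two.

***Definition 3:*** A *layering* with $L$ layers consists of finite random variables $U_1,\dots,U_{L+1}$, jointly distributed with $(X,S)$, such that $S\sim p(s)$, each $U_{l+1}$ is a function of $U_l$, and $U_1\to(X,S)\to(Y_1,\dots,Y_K)$. The *superposition region* $\mathcal R$ is the closure of the set of $R\ge0$ satisfying
$$R_j\le\min_{k\le j}I(U_j;Y_k|U_{j+1},S),\qquad 1\le j\le K,\tag{1}$$
for some layering with $K$ layers.

This is the direct extension of the Körner–Marton region. It is convex, because a time-sharing variable can be adjoined to every $U_l$. Superposition coding with successive decoding, treating $S^n$ as a time-sharing sequence, gives $\mathcal R\subseteq\mathcal C$ [18].

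***Definition 4:*** Take a layering with any number $L$ of layers and cumulative rates $t_1\ge\dots\ge t_{L+1}=0$. Suppose that each receiver $k$ has a layer $d_k$ such that
$$t_{d_k}\ge T_k,\qquad t_{d_k}-t_l\le I(U_{d_k};Y_k|U_l,S)\quad\text{whenever }t_l<T_k.\tag{2}$$
The closed convex hull of all such $R\ge 0$ is the *indirect decoding region* $\mathcal R_{\rm ind}$.

Here messages may be split among the layers, and a receiver may find its prefix through a finer layer. The multilevel scheme of [3] is the case of three layers. Taking $t_l=T_l$ and $d_k=k$ shows that $\mathcal R\subseteq\mathcal R_{\rm ind}$.

Finally, for $\xi\ge1$ let
$$\varphi_m(\xi)=m(1-\xi^{-1/m})=\int_0^{\ln\xi}e^{-u/m}\,du.$$
This function is nondecreasing in $m$ and $\xi$, concave in $\ln\xi$, and satisfies
$$\ln\xi-\frac{(\ln\xi)^2}{2m}\le\varphi_m(\xi)\le\min\{m,\ln\xi\}.\tag{3}$$

## III. Multilevel Broadcast Networks with Side Information

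***Theorem 1:*** Consider a channel of width at most $w$, with any number of receivers and with SI at all terminals. For any $\gamma>1$, put
$$\rho=w\gamma^2+\gamma,\qquad \kappa=(1-1/\gamma)^2(1-1/\rho).$$
If $R\in\mathcal C$ has $m$ messages, then
$$R\in\frac{\varphi_m(\rho)}{\kappa}\,\mathcal R.$$

***Corollary 1.1:*** Under the same assumptions, $\mathcal R\subseteq\mathcal C\subseteq\kappa^{-1}(\ln\rho)\,\mathcal R$. With $\gamma=\ln w$, the factor is $\ln w+2\ln\ln w+O(1)$ as $w\to\infty$.

For example, the factor is below $6.4$ for any number of receivers on two chains ($\gamma=6$). It is below $15$ for a thousand arbitrary receivers ($\gamma=10$).

***Proof:*** The corollary follows from (3). For the theorem, it suffices to treat a nonzero achievable $R$, since $\mathcal R$ is closed and $(1-\delta)R$ is achievable for $R\in\mathcal C$ and $0<\delta<1$. We first show that prefixes whose lengths differ by factors of $\rho$ can be superposed with little loss.

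***Lemma 1:*** Let $R$ be achievable, $r_j=r_1\rho^{1-j}>0$, and $\kappa'<\kappa$. For every $L$ there is a layering with $L$ layers such that
$$I(U_j;Y_k|U_{j+1},S)\ge\kappa' r_j\quad\text{whenever } j\le L\text{ and }T_k\ge r_j.\tag{4}$$

***Proof of Lemma 1:*** From each chain take the weakest receiver with $T_k\ge r_j$, if there is one. These receivers form a set $\mathcal A_j$ of size at most $w$. By Definition 2, it suffices to prove (4) for $k\in\mathcal A_j$.

Fix weights $\lambda_{j,a}\ge0$ for $j\le L$ and $a\in\mathcal A_j$. Put
$$\sigma_j=\sum_{a\in\mathcal A_j}\lambda_{j,a},\qquad \Omega=\sup\sum_{j,a}\lambda_{j,a}I(U_j;Y_a|U_{j+1},S),$$
where the supremum is over layerings. The arrays of these mutual informations form a convex set. By the separating hyperplane theorem, it is enough to show that
$$\kappa\sum_j\sigma_jr_j\le\Omega.\tag{5}$$

***Discarding small weights:*** Let
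$$\theta_l=\sum_{j<l}\gamma^{l-j}\sigma_j,\qquad \mathcal B_l=\{b\in\mathcal A_l:\lambda_{l,b}\ge\theta_l\}.$$
The discarded receivers contribute to $\sum_l\sigma_lr_l$ at most
$$w\sum_l\theta_lr_l\le w\sum_j\sigma_jr_j\sum_{d\ge1}(\gamma/\rho)^d=\frac1\gamma\sum_j\sigma_jr_j.\tag{6}$$
The remaining ones satisfy
$$\sigma_j\le\gamma^{-(l-j)}\lambda_{l,b}\qquad(j<l,\ b\in\mathcal B_l).\tag{7}$$

***Choice of auxiliary variables:*** Take a reliable sequence of codes for $R$. Let $W_j$ be the first $\lfloor nr_j\rfloor$ message bits, or the whole string if it is shorter. Set $W_j=W_1$ for $j<1$.

For each $l\le L$ and $b\in\mathcal B_l$, generate a replica $\tilde Y^n_{l,b}$ of $Y_b^n$ by passing $(X^n,S^n)$ through the channel again. Given $(X^n,S^n)$, all replica symbols are independent of one another, of the messages, and of the true outputs. Let $V_l$ consist of $S^n$ and all replicas whose first index is at least $l$. In particular $V_{L+1}=S^n$. For $j\le l$, define
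$$J(j,l,b)=\frac1n\sum_{i=1}^nI(W_j,V_l;Y_{b,i}|W_{j+1},V_{l+1}).$$

Let $Q$ be an independent uniform time index. For every shift $d\ge0$, the variables $U_l=(Q,W_{l-d},V_l)$ form a layering with $(X,S)=(X_Q,S_Q)$, and each of them determines $S_Q$. Hence
$$\sum_{l>d}\ \sum_{b\in\mathcal B_l}\lambda_{l,b}\,J(l-d,l,b)\le\Omega.\tag{8}$$

***Bounding the rates:*** Let $H$ be any collection of replica symbols with first index $l$ that excludes $\tilde Y_{l,b,i}$. Replacing this symbol by $Y_{b,i}$ does not change its joint law with $(W_j,V_{l+1},H)$. Therefore
$$\begin{aligned}I(W_j;\tilde Y_{l,b,i}|W_{j+1},V_{l+1},H)&=I(W_j;Y_{b,i}|W_{j+1},V_{l+1},H)\\&\le I(W_j,V_l;Y_{b,i}|W_{j+1},V_{l+1}).\end{aligned}\tag{9}$$

A receiver $a\in\mathcal B_j$ decodes $W_j$. Fano's inequality and the chain rule give
$$\begin{aligned}n(r_j-r_{j+1})-o(n)&\le I(W_j;\tilde Y_{j,a}^n,V_{j+1}|W_{j+1},S^n)\\&=I(W_j;\tilde Y^n_{j,a}|W_{j+1},V_{j+1})+\sum_{l>j}I(W_j;V_l|W_{j+1},V_{l+1}).\end{aligned}$$
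Expand each term one replica symbol at a time and apply (9). This yields
$$(1-1/\rho)r_j-o(1)\le J(j,j,a)+\sum_{l>j}\sum_{b\in\mathcal B_l}J(j,l,b).\tag{10}$$

The double sum bounds what the coarser layers reveal about $W_j$. By (7) and (8), a shifted layering collects the same information at a larger weight. Precisely, multiply (10) by $\lambda_{j,a}$, sum over $j$ and $a\in\mathcal B_j$, and use (6)–(8):
$$\begin{aligned}(1-1/\rho)(1-1/\gamma)\sum_j\sigma_jr_j-o(1)&\le\sum_{d\ge0}\gamma^{-d}\sum_{l>d}\sum_{b\in\mathcal B_l}\lambda_{l,b}J(l-d,l,b)\\&\le\frac{\Omega}{1-1/\gamma}.\end{aligned}$$
Letting $n\to\infty$ proves (5) and the lemma. ∎

***Scheduling:*** We return to Theorem 1. List the distinct numbers in $(0,T_1]$ of the form $T_k\rho^i$, $i\in\mathbb Z$, as $q_1>q_2>\cdots$. The demands take at most $m$ positive values. So there is a $\mu\le m$ with $q_{h+\mu}=q_h/\rho$ for all $h$. By the arithmetic–geometric mean inequality,
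$$\Theta:=\sum_{c=1}^{\mu}\Big(1-\frac{q_{c+1}}{q_c}\Big)\le\varphi_\mu(\rho)\le\varphi_m(\rho).\tag{11}$$

Take $L$ so large that every positive demand is among $q_1,\dots,q_{\mu L}$. For each $c\le\mu$, let $U^{(c)}$ be the layering of Lemma 1 with $r_1=q_c$. Choose $C$ independently of $S$, with
$$\Pr\{C=c\}=(1-q_{c+1}/q_c)/\Theta,$$
and use layering $c$ when $C=c$. For $1\le h\le\mu L+1$, set $U_h=(C,U_j^{(C)})$, where $j\ge1$ is the least index with $C+(j-1)\mu\ge h$.

This is a layering. Writing $h=c+(j-1)\mu\le \mu L$ and keeping only the term $C=c$, we obtain from (4)
$$I(U_h;Y_k|U_{h+1},S)\ge\frac{\kappa'}{\Theta}(q_h-q_{h+1})\quad\text{whenever }T_k\ge q_h.$$

For each message index $j$, merge the consecutive layers with $T_{j+1}<q_h\le T_j$. By the chain rule, the merged layer gives every receiver $k\le j$ a conditional mutual information of at least
$$\frac{\kappa'}{\Theta}\,[R_j-q_{\mu L+1}]^+.$$
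Let $L\to\infty$ and $\kappa'\to\kappa$. Then $(\kappa/\Theta)R\in\mathcal R$, and (11) completes the proof. ∎

## IV. Deterministic Broadcast Channels with the Largest Gap

Let $\Gamma(w,m)$ be the least $c$ such that $R\in c\mathcal R$ for every channel of width at most $w$ and every $R\in\mathcal C$ with $m$ messages.

***Theorem 2:*** Let $b\ge2$, $1\le m\le b$ and $K\ge2b^7$ be integers. There is a deterministic $K$-receiver BC without state, and a tuple $R^*\in\mathcal C$ with $m$ messages, such that $R^*\in c\mathcal R_{\rm ind}$ implies
$$c\ge\frac{b-1}{b+6}\ \varphi_m\!\Big(\frac{K}{2b^7}\Big).$$

***Corollary 2.1:*** As $w\to\infty$, uniformly in $m\ge1$,
$$\Gamma(w,m)=\Big(1+O\Big(\frac{\ln\ln w}{\ln w}\Big)\Big)\,m\,(1-w^{-1/m}).$$
In particular, $\sup_m\Gamma(w,m)=\ln w+O(\ln\ln w)$. The same estimates hold if only channels with $w$ receivers are considered, and also if $\mathcal R$ is replaced by $\mathcal R_{\rm ind}$.

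***Corollary 2.2:*** For every $\ell$, the bound of Theorem 2 also holds for the normalized $\ell$-letter extension of $\mathcal R_{\rm ind}$. The channel then depends on $\ell$ and has a binary state known at all terminals.

***Proof:*** We need two lemmas. The first provides maps that, on average, retain about as large a share of entropy as any function with a longer output.

***Lemma 2:*** For positive integers $D,\nu,N$ there are maps $g_1,\dots,g_N:\mathbb F_2^D\to\mathbb F_2^\nu$ with the following property. Let $F\in\mathbb F_2^D$, $B\in\mathbb F_2^\nu$ and $P\in\{1,\dots,b\}$ have any joint law. Let $Z\in\mathbb F_2^{\nu'}$ be a function of $(F,P)$, where $\nu'\ge\nu$. Then
$$\frac1N\sum_{a=1}^N\Big[\frac{H(Z)}{\nu'}-\frac{H(B+g_a(F))}{\nu}\Big]^+\le\frac{D+\nu+2}{N\nu}+\frac{3+\log(b(\nu'+1))}{\nu}.\tag{12}$$

***Proof of Lemma 2:*** Choose all values of all the maps independently and uniformly. Fix a set $E\subseteq\mathbb F_2^D$ of size $s$, where $1\le s\le2^\nu$, and a map $\beta:E\to\mathbb F_2^\nu$. For $F$ uniform on $E$, put $\Delta_a=H(F\mid\beta(F)+g_a(F))$.

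Let $n_y$ count the points of $E$ that $\beta+g_a$ sends to $y$. Then
$$2^{s\Delta_a}=\prod_yn_y^{n_y}\le e^s\prod_yn_y!.$$
Placing the points one at a time shows that $\mathbb E\prod_yn_y!=\prod_{i=0}^{s-1}(1+i2^{-\nu})\le2^s$. Thus $\mathbb E\,2^{s\Delta_a}\le2^{3s}$. By independence and Markov's inequality, the bound
$$\sum_a\Delta_a\le3N+D+\nu+2\tag{13}$$
fails with probability at most $2^{-s(D+\nu+2)}$. There are at most $2^{s(D+\nu)}$ pairs $(E,\beta)$ of size $s$, and $\sum_{s\ge1}4^{-s}<1$. We can therefore fix maps satisfying (13) for all $(E,\beta)$.

Now let $(F,B,P)$ be arbitrary. Rank the values of $F$ by decreasing probability, and write $\operatorname{rk}(F)\ge1$ for the rank. Given $F$, draw $\theta$ uniformly from $(0,p(F))$. Given $\theta$, the variable $F$ is uniform on $\{f:p(f)>\theta\}$, a set of size at least $\operatorname{rk}(F)$. If this set has more than $2^\nu$ elements, replace it by a uniformly chosen subset of size $2^\nu$ containing $F$. Call the result $E$. Then $F$ is uniform on $E$ given $E$, and
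$$\log|E|\ge\min\{\nu,\log\operatorname{rk}(F)\}.$$

Realize the law of $(F,B)$ as that of $(F,\beta(F))$, with a random map $\beta$ independent of $(F,E)$. Conditioning on $(E,\beta)$ gives
$$\frac{H(B+g_a(F))}{\nu}\ge\frac{\mathbb E\log|E|-\mathbb E\Delta_a}{\nu}\ge\frac{\mathbb E\min\{\nu',\log\operatorname{rk}(F)\}}{\nu'}-\frac{\mathbb E\Delta_a}{\nu}.\tag{14}$$

Finally, let $\iota=\min\{\nu',\lfloor\log\operatorname{rk}(F)\rfloor\}$. Given $(P,\iota)$, the variable $Z$ takes at most $2^\iota$ values. Hence $H(Z)\le\log(b(\nu'+1))+\mathbb E\,\iota$. Together with (13), (14) and $\Delta_a\ge0$, this proves (12). ∎

The second lemma turns such entropy comparisons into a linear bound on the demands.

***Lemma 3:*** Let $R$ satisfy (2) for some layering. Let $Z_1,\dots,Z_m$ be receivers with demands at least $\tau_1,\dots,\tau_m$, and let $\nu_1\ge\dots\ge\nu_m>0$. Suppose that there are $\alpha,\epsilon\ge0$ and numbers $e_j(l)\in[0,1]$ with
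$$e_{j-1}(l)\le e_j(l)+\epsilon\qquad(j\ge2,\text{ all }l),\tag{15}$$
$$I(U_d;Z_j|U_l,S)\le\alpha\nu_j\,[e_j(l)-e_j(d)+\epsilon]\qquad(d<l).\tag{16}$$
Then, with the convention $1/\nu_0=0$,
$$\sum_{j=1}^m\tau_j\Big(\frac1{\nu_j}-\frac1{\nu_{j-1}}\Big)\le\alpha(1+2m\epsilon).\tag{17}$$

***Proof of Lemma 3:*** Put $l_{m+1}=L+1$. For $j=m,\dots,1$, set $l_j=l_{j+1}$ if $t_{l_{j+1}}\ge\tau_j$. Otherwise let $l_j$ be the layer assigned to $Z_j$ in (2). In both cases $t_{l_j}\ge\tau_j$ and
$$\frac{t_{l_j}-t_{l_{j+1}}}{\nu_j}\le\alpha\,[e_j(l_{j+1})-e_j(l_j)+\epsilon].$$
By (15), the right sides sum to at most $\alpha(1+2m\epsilon)$. The left sides sum to $\sum_jt_{l_j}(1/\nu_j-1/\nu_{j-1})$, in which every coefficient is nonnegative. ∎

***Channel construction:*** Put $\xi=K/(2b^7)$ and $N=\lceil b^6\xi\rceil$, so that $mN\le K$. For a large integer $\nu$, let
$$\nu_j=\lceil\nu\,\xi^{-(j-1)/m}\rceil,\qquad1\le j\le m.\tag{18}$$

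The input consists of a pointer $P\in\{1,\dots,b\}$ and an $m\times b$ array with entries $X_{j,i}\in\mathbb F_2^{\nu_j}$. Let $F_j$ denote the first $j-1$ rows of the array. The receivers form $m$ consecutive groups of size $N$, and receiver $a$ of group $j$ observes
$$Y_{j,a}=X_{j,P}+g_{j,a}(F_j).$$
Here $g_{1,a}=0$. For $j\ge2$, the maps come from Lemma 2 with output length $\nu_j$. Any remaining receivers are listed last and have constant outputs.

The length of $F_j$ plus $\nu_j$ is at most $b^2\nu$, and $\nu_j\ge\nu/\xi$. So for large $\nu$, the right side of (12), with output lengths $\nu_j$ and $\nu_{j-1}$, is at most $2b^{-4}$.

***Achievability:*** Hold the array fixed for $b$ channel uses while $P$ runs from $1$ to $b$. Set $X_{j,1}=0$, and fill the rest of row $j$ with the first $(b-1)\nu_j$ message bits. Each receiver subtracts its first output from the others.

This achieves, with zero error, a tuple $R^*$ with $m$ messages in which group $j$ has demand $(1-1/b)\nu_j$. Define the linear functional
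$$\Psi(R)=\sum_{j=1}^mT_{jN}\Big(\frac1{\nu_j}-\frac1{\nu_{j-1}}\Big).$$
As $\nu\to\infty$, $\Psi(R^*)$ tends to $(1-1/b)[1+(m-1)(1-\xi^{-1/m})]$. Hence for large $\nu$,
$$\Psi(R^*)\ge(1-1/b)\,\varphi_m(\xi).\tag{19}$$

***Bound on indirect decoding:*** Fix a layering. We choose one receiver $Z_j$ from each group, and put $e_j(l)=H(Z_j|U_l)/\nu_j$. This quantity is nondecreasing in $l$. The choice of $Z_1$ is arbitrary.

Suppose $Z_{j-1}$ has been chosen. It is a function of $(F_j,P)$. Apply Lemma 2 given each value of $U_l$ and use the convexity of $[\cdot]^+$. For every $l$ this gives
$$\frac1N\sum_a\Big[e_{j-1}(l)-\frac{H(Y_{j,a}|U_l)}{\nu_j}\Big]^+\le2b^{-4}.\tag{20}$$

Divide $[0,1]$ into $b^2$ equal intervals. For each interval containing some $e_{j-1}(l)$, mark the smallest such $l$. Summing (20) over the marks shows that, for some $a$, the bracket is at most $2b^{-2}$ at every mark. Take $Z_j=Y_{j,a}$. Every $l$ has a mark $l'\le l$ in the same interval, so
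$$e_j(l)\ge e_j(l')\ge e_{j-1}(l')-2b^{-2}\ge e_{j-1}(l)-3b^{-2}.$$

Thus (15) and (16) hold with $\alpha=1$ and $\epsilon=3b^{-2}$. Lemma 3 with $\tau_j=T_{jN}$ gives $\Psi(R)\le1+6/b$. This linear bound extends to the closed convex hull $\mathcal R_{\rm ind}$. Comparing it with (19) proves Theorem 2. ∎

***Proof of Corollary 2.1:*** By concavity, $\varphi_m(w^u)/\varphi_m(w)$ lies between $1$ and $u$ for every $u>0$. For the upper bound, use Theorem 1 with $\gamma=\ln w$.

For the lower bound, use Theorem 2 with $K=w$, $b=\lceil(\ln w)^2\rceil$ and $\min\{m,b\}$ messages. If $m>b$, then (3) gives $\varphi_b(w)\ge\ln w-\frac12$ and $\varphi_m(w)\le\ln w$. Using only $b$ messages therefore costs a factor $1-O(1/\ln w)$. ∎

***Proof of Corollary 2.2:*** Let each channel use be active with probability $p=\epsilon/\ell$, where $\epsilon=3b^{-2}$. An active use is the channel above, and an inactive use has constant outputs. Coding over the active uses shows that $pR^*\in\mathcal C$.

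Take a layering for $\ell$ uses, and condition on the event that exactly one use is active. The variables $(U_l,S^\ell)$ then form a layering for the original channel. Choose $Z_j$ and $e_j$ for it as above.

The event has probability at most $\ell p$. Blocks with two or more active uses contribute at most $\ell(\ell-1)p^2\nu_j$ to $I(U_d;Z_j^\ell|U_l,S^\ell)$. So (16) holds with $\alpha=\ell p$, and Lemma 3 gives $\Psi(R)\le p(1+6/b)$ per channel use. ∎

## V. Broadcast Channels with Causal Side Information at the Transmitter

Suppose now that $X_i$ depends on the messages and $S^i$, and that each receiver sees only its own output. Let $\mathcal C^{\rm c}$ be the capacity region for degraded message sets. Shannon's construction [9] gives a stateless BC whose inputs are the strategies $f:\mathcal S\to\mathcal X$. Let $\mathcal R^{\rm c}$ and $\mathcal R^{\rm c}_{\rm ind}$ be the regions of Definitions 3 and 4 for that channel.

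***Theorem 3:*** Every $K$-receiver channel satisfies $\mathcal C^{\rm c}\subseteq K\mathcal R^{\rm c}$. For every $K$ and every $0<c<K$, there is a $K$-receiver channel with $\mathcal C^{\rm c}\not\subseteq c\,\mathcal R^{\rm c}_{\rm ind}$.

***Proof:*** Let $M$ denote all the messages, and let $f_i$ be the strategy used at time $i$. It is a function of $(M,S^{i-1})$. For $k\le j$,
$$nR_j-o(n)\le I(M;Y_k^n)\le\sum_iI(M,S^{i-1};Y_{k,i})=\sum_iI(f_i;Y_{k,i}).$$
So the tuple that keeps only the coordinate $R_j$ lies in $\mathcal R^{\rm c}$. Averaging over $j$ proves the first claim. The second uses the following fact.

***Lemma 4:*** Let $S$ take values in a finite field $\mathbb F$, let $f:\mathbb F\to\mathbb F$, and let $G$ be uniform on $\mathbb F\setminus\{0\}$ and independent of $S$. Then $H(S\mid G,S+Gf(S))\le1$.

***Proof of Lemma 4:*** For $s'\ne s$, at most one $g$ satisfies $s+gf(s)=s'+gf(s')$. The expected number of field elements consistent with the observation is therefore at most two. Jensen's inequality gives the result. ∎

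***Channel construction:*** Define $\nu_j$ by (18) with $m=K$, where $\xi>1$ and $N$ are now free parameters. The input is $(X_1,\dots,X_K)$ with $X_j\in\mathbb F_{2^{\nu_j}}$, and $F_j=(X_1,\dots,X_{j-1})$. Choose the maps $g_{j,a}$ from Lemma 2, with $g_{1,a}=0$.

The state consists of a fair bit $S_0$ and independent uniform keys $S_j\in\mathbb F_{2^{\nu_j}}$. Receiver $j$ observes $S_0$ together with
$$\begin{cases}(S_1,\dots,S_{j-1},\ G_j,\ S_j+G_jX_j),&S_0=0,\\ (A,\ X_j+g_{j,A}(F_j)),&S_0=1.\end{cases}$$
Here $G_j$ is a uniform nonzero field element and $A$ is uniform on $\{1,\dots,N\}$. Both are independent channel noise, unknown to the transmitter.

***Achievability:*** When $S_0=0$, let $X_j$ carry the next $\nu_j$ bits wanted by receiver $j$, and put the current tuple of keys in a queue. When $S_0=1$, send the oldest queued tuple, if there is one.

Receiver $j$ already knows the first $j-1$ keys of that tuple. It removes $g_{j,A}(F_j)$, obtains its own key, and decrypts the earlier symbol. The queue length is a reflected symmetric random walk, so it is $o(n)$ in probability and can be cleared in an arbitrarily small final fraction of the block. The demands $T_j=\nu_j/2$ therefore define a point of $\mathcal C^{\rm c}$.

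***Bound on Shannon strategies:*** In a layering of the strategy channel, the variables $U_l$ are independent of the state. Put
$$e_j(l)=H\big(X_j+g_{j,A}(F_j)\mid A,U_l,S_0=1\big)/\nu_j.$$
Given $S_0=0$, the strategy, and all keys other than $S_j$, the input $X_j$ is a function of $S_j$. By Lemma 4, $S_j+G_jX_j$ then has entropy at least $\nu_j-1$ given $G_j$. So such a use conveys at most one bit about the strategy, and
$$I(U_d;Y_j|U_l)\le\tfrac12+\tfrac12\nu_j\,[e_j(l)-e_j(d)]\qquad(d<l).$$

Lemma 2 with $b=1$ gives (15). Taking $N$ and then $\nu$ large, we obtain (15) and (16) with $\alpha=\frac12$ and an arbitrarily small $\epsilon$ that does not depend on the layering. Hence the left side of (17), with $\tau_j=T_j$, is at most $\frac12(1+2K\epsilon)$ on $\mathcal R^{\rm c}_{\rm ind}$. At $T_j=\nu_j/2$ it is at least $\frac12\varphi_K(\xi)$ for large $\nu$. Since $\varphi_K(\xi)\to K$ as $\xi\to\infty$, the proof is complete. ∎

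***Remark 1:*** The case $K=2$ shows that the Körner–Marton region of the strategy channel (compare [12]) is not the causal capacity region in general. The usual converse does not carry over, because its auxiliary variable contains future outputs, which may depend on the present state.

***Remark 2:*** The order in Definition 2 also needs care when the receivers lack the state. Over $\mathbb F_4$, let $S$ be uniform, $Y_1=(G,S+GX)$ and $Y_2=Y_3=(S,X)$, with $G$ as in Lemma 4. Given $S$, all three receivers are noiseless, so they form a less noisy chain. The choice $U=V=S$ with $X$ independent and uniform puts $(2,0,0)$ in the region of [13, Theorem 2]. But Lemma 4 and the Gel'fand–Pinsker formula bound the capacity of receiver 1 by one bit. That theorem therefore needs a stronger ordering assumption. The difficulty does not arise when the receivers know the state.

## VI. Conclusion

For BCs with $m$ degraded message sets, width at most $w$ and SI at all terminals, the worst-case ratio between capacity and superposition coding is $(1+o(1))\,m(1-w^{-1/m})$ as $w\to\infty$. Indirect decoding and any fixed number of letters leave this leading term unchanged. With causal SI at the transmitter only, superposition of Shannon strategies can lose a factor arbitrarily close to $K$. Our lower bounds do not cover schemes that add Marton binning, and Theorem 1 does not cover non-causal SI that is hidden from the receivers.
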